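# Inferring gene order phylogenies from corrupted adjacencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adkins, Fakcharoenphol and Rao reconstruct a phylogeny on $n$ taxa from $O(\log n)$ genes evolving by random inversions, provided that the edges are short and the input genomes are exact. We ask how far such a guarantee can be extended when an adversary places errors in every genome.

We prove a lower bound. On a balanced tree with $N\ge\ln^{13}n$ genes and $fN$ inversions per edge, for constant $f\le 1$, changing an $O(1/(f\log n))$ fraction of each genome's adjacencies defeats every algorithm.

This bound is nearly tight. Let $\gamma>0$, let $N\ge\ln^4n$, and let all edge lengths lie between a constant $f>0$ and a small constant $\tau(\gamma)$. Then every binary tree can be recovered with high probability despite errors in a $(\ln n)^{-1-\gamma}$ fraction of the adjacencies. The procedure is an exhaustive search and does not run in polynomial time.

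By comparison, on balanced trees an $n^{-\Omega(1)}$ fraction of errors, plus $O(\log n)$ more, defeats every method for independent sites. It also defeats every ancestral learner that chooses among observed adjacencies.

**Keywords:** phylogeny, gene order, lower bound, adversarial errors

## 1 Introduction

Adkins, Fakcharoenphol and Rao [1] infer deep phylogenies from gene orders by treating adjacencies much like characters and learning them at ancestral nodes. Their analysis takes the leaf genomes to be correct. Real gene orders come from assembly and orthology pipelines, whose mistakes need not be random.

In this paper, we determine how many such mistakes can be tolerated. For short edges and at least polylogarithmically many genes, the tolerable fraction is about $1/\log n$. This is far more than characters allow, so in the presence of errors it matters that adjacencies are *not* independent characters.

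### 1.1 Background

A *genome* is a signed circular permutation of $N$ genes. Each gene has two *extremities*, and an *adjacency* is a pair of extremities that meet. An *inversion* cuts two adjacencies and reverses an arc between them. A random inversion cuts one of the $\binom N2$ pairs, chosen uniformly.

We use the model of [1]. The tree $T$ is rooted and binary, with $n$ labelled leaves and edge lengths $D(e)$ that are multiples of $1/N$. We also write $D$ for the path metric. The root genome is arbitrary, and $D(e)N$ independent random inversions occur on each edge $e$. The goal is to find the unrooted topology of $T$.

**Definition 1.** An *$r$-corruption* replaces each leaf genome by a genome that lacks at most $r$ of its adjacencies. It is chosen, possibly at random, by an adversary who knows the tree and everything that happened on it.

### 1.2 Our Approach

For the lower bound, the adversary simulates a second evolution from a false ancestor and keeps it close to the true one. Applying the same cuts to both genomes does not work, because the way a cut pair is rejoined depends on the whole gene order. We use an entropy argument to show that a batch of inversions can be coupled with a batch of unconstrained cut-and-join operations. Under those, the fraction $s$ of disagreeing adjacencies falls at rate about $s^2$. After $h$ edges it is $O(1/(fh))$.

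For the matching bound, we show that disagreement cannot fall much faster. A deterministic inequality, derived from Euler's formula, says that two histories can approach each other only through cycles in certain graphs of breakpoints. In a random history such cycles are rare, however the disagreeing adjacencies are chosen. Thus two plausible histories that nearly agree at the leaves nearly agree everywhere. The four-point method then shows that their trees are the same.

### 1.3 Related work

Logarithmic-length reconstruction from characters is due to Mossel [11], Daskalakis, Mossel and Roch [4], and Mihaescu, Hill and Rao [9]. Our last step joins subtrees in the manner of [9].

Janson and Mossel [6] study random noise at the leaves of a tree, and Moitra, Perry and Wein [10] study a monotone adversary. The closest work is that of Hopkins and Li [5]. They prove, and describe as folklore, that corrupting an inverse polynomial fraction of the leaves hides the root of a two-state process. Their idea of substituting a coupled process underlies our lower bound. We know of no earlier bounds for adversarial errors in gene order phylogeny.

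Berestycki and Durrett [2] relate rearrangement distances to the random graph of cut positions, which we use throughout. The double-cut-and-join operation and its distance come from [12, 3]. The coupling in Lemma 2 adapts the classical one for random transpositions [7, Chapter 8].

## 2 Framework and Gene Order Data

### 2.1 The results

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $n=2^h$, $0<f\le1$ and $0<\epsilon\le1/2$, with $fN$ an integer and*
$$h\ge \frac{C}{f\epsilon},\qquad N\ge C\epsilon^{-12}\ln n .$$
*Let $T$ be the complete binary tree with all edge lengths $f$ and uniformly random leaf labels. There is an adversary making an $\epsilon N$-corruption against which every algorithm finds $T$ with probability at most $2/n$.*

For constant $\epsilon$ and $f$, this applies already with $N=\Theta(\log n)$ genes. For $N\ge\ln^{13}n$ and large $n$, we may take $\epsilon=C/(f\log_2n)$.

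**Theorem 2.** *For every $\gamma\in(0,1/4]$ there is $\tau>0$ such that the following holds for each fixed $f\in(0,\tau]$ and all large $n$. Let $N\ge\ln^4n$ and $r=N(\ln n)^{-1-\gamma}$. There is an algorithm that, for every binary tree with edge lengths in $[f,\tau]$, with probability at least $1-1/n$, finds the tree from every $r$-corruption. It also finds the genome at each internal node of the unrooted tree with at most $200r$ wrong adjacencies.*

The next statement gives the comparison with characters. Part (a) is the argument of [5], applied site by site.

**Proposition 1.** *Let $T$ be a randomly labelled complete binary tree as in Theorem 1, with $n$ large.*

*(a) Replace the genomes by $k$ independent sites, with one substitution matrix on all edges, any two rows of which are within total variation distance $\vartheta<1$. For some $c=c(\vartheta)>0$, an adversary changing $O(kn^{-c}+\log n)$ sites per leaf holds the success probability of every algorithm to $2/n$.*

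*(b) For gene orders, with probability at least $1-1/n$, there is an $O(Nn^{-2f}+\log n)$-corruption after which no leaf contains any adjacency of the root.*

After the corruption in (b), neither the recursive majority nor the weighted vote of [1] recovers any adjacency of the root.

### 2.2 Adjacencies, distances and graphs

We view a genome as a perfect matching on the $2N$ extremities. For two perfect matchings, let $b(G,G')=|G\setminus G'|$. Their union consists of alternating cycles, where a common adjacency counts as a cycle. Let $z(G,G')$ be $N$ minus the number of cycles. Then $b/2\le z\le b$.

A *switch*, or double-cut-and-join, replaces $\{x,x'\},\{y,y'\}$ by $\{x,y\},\{x',y'\}$. A switch changes $z$ by at most one, and a switch on two different cycles merges them. The quantity $z$ is the least number of switches between $G$ and $G'$, so it is a metric [12, 3]. Of the two switches on a given pair of adjacencies of a genome, exactly one is an inversion. The other splits the chromosome in two.

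For a multigraph $H$, let $\beta(H)$ be the dimension of its cycle space, that is, edges minus vertices plus components. For a vertex set $S$, let $[S]$ be the union of the components meeting $S$. Let $\operatorname{mer}(H,S)$ be $|S|$ minus the number of those components. Let $H/S$ be $H$ with $S$ identified to one vertex, where $H/\emptyset=H$. Then
$$\beta(H/S)=\beta(H)+\operatorname{mer}(H,S),\tag{1}$$
and this is nondecreasing in $S$.

## 3 Erasing the Ancestral Signal

Let $P$ be the random inversion chain. Let $Q$ be the following chain on all perfect matchings: choose distinct extremities $x,y$ uniformly and, unless they are already matched, apply the switch that joins them.

### 3.1 Inversions are close to free switches

**Lemma 1.** *For a genome $G$ and $2\le m\le\sqrt N$, the laws $P^m(G,\cdot)$ and $Q^m(G,\cdot)$ can be coupled with expected distance $\mathbf E\,b=O(\sqrt m\ln m+m^3/N)$.*

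*Proof.* In either chain, the $m$ steps cut $2m$ distinct adjacencies of $G$ except with probability $O(m^2/N)$. The outcomes are always within distance $4m$, so at a cost of $O(m^3/N)$ we may condition both chains on this event.

The cuts now form a uniform sequence of $m$ disjoint pairs. The outcome is determined by the unordered set $\mathcal C$ of these pairs and a vector $w\in\{0,1\}^{\mathcal C}$ recording which switch is applied to each. Under $Q$, the vector $w$ is uniform given $\mathcal C$. We show that under $P$ it has almost full entropy.

Let $\xi_1,\dots,\xi_m$ be the switches made by $P$, and let $\Omega_j=\{\xi_1,\dots,\xi_j\}$. The switches commute, so $\Omega_j$ determines the genome at time $j$. Call $\xi_i\in\Omega_j$ *removable* if undoing it is an inversion of that genome. Let $U_j$ be the number of removable switches.

Since $\xi_j$ is removable at time $j$, we have $\operatorname{Ent}(\xi_j\mid\Omega_j)\le\ln\mathbf EU_j$. The sequence of pairs determines the sequence of switches. Revealing $\Omega_m$ and then $\xi_m,\xi_{m-1},\dots$ gives
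$$\operatorname{Ent}(\mathcal C)+\ln m!=\operatorname{Ent}(\xi_1,\dots,\xi_m)\le \operatorname{Ent}(\mathcal C)+\operatorname{Ent}(w\mid\mathcal C)+\sum_j\ln\mathbf EU_j .$$
Hence
$$m\ln2-\operatorname{Ent}(w\mid\mathcal C)\le\sum_{j=1}^m\ln\frac{2\,\mathbf EU_j}{j}.\tag{2}$$

The $U_j$ depend only on the cyclic order of the cuts. We may therefore take the cuts to be independent uniform points on a circle of length one. Inversions preserve length, so future cuts remain independent and uniform.

Follow the two junctions made by one switch. They start at a uniform arc distance $x\in(0,1)$. A later inversion changes removability exactly when it separates the junctions, which has probability $p(x)=2x(1-x)$. In that case the new distance is $u+v$, with $u$ and $v$ independent and uniform on $(0,x)$ and $(0,1-x)$. Otherwise the distance is unchanged.

So the switch is removable $t$ steps later with probability $(1+\psi_t)/2$, where $\psi_t=\langle1,\mathcal K^t1\rangle$ in $L^2(0,1)$ and
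$$\mathcal K\varphi(x)=(1-p(x))\varphi(x)-\int_0^1g(x,y)\varphi(y)\,dy,\qquad g(x,y)=2\min(x,1-x,y,1-y).$$
The kernel $g$ is positive semidefinite, as is every minimum kernel. It is also symmetric and nonnegative with row integrals $p$, so $g\preceq p$. Therefore $0\preceq1-2p\preceq\mathcal K\preceq1-p$, and $\psi_t\ge0$. For $j\ge2$ and $q=1-1/j$, inversion of operators reverses order and gives
$$\sum_{t<j}\psi_t\le e\,\langle1,(I-q\mathcal K)^{-1}1\rangle\le e\int_0^1\frac{dx}{1/j+qp(x)}=O(\ln j).$$
Thus $\mathbf EU_j=j/2+O(\ln j)$, and the right side of (2) is $O(\ln^2m)$.

Marton's inequality [8] says that a law on $\{0,1\}^m$ with entropy $m\ln2-\Delta$ can be coupled with the uniform law at expected Hamming distance at most $\sqrt{m\Delta/2}$. We apply it given $\mathcal C$ and average, using concavity. Each differing coordinate contributes two to $b$. ∎

**Lemma 2.** *Let $G,G'$ be genomes at distance $b$, and let $2\le m\le\sqrt N$. The laws $P^m(G,\cdot)$ and $P^m(G',\cdot)$ can be coupled with expected distance at most*
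$$b-\frac{m\,(b-2m)_+^2}{2N^2}+O(\sqrt m\ln m+m^3/N).$$

*Proof.* Run $Q$ from $G$ and from $G'$ with the same choices of $x,y$.

- If both $x$ and $y$ lie in common adjacencies, the distance is unchanged.
- If exactly one does, one common adjacency is lost and $\{x,y\}$ is gained.
- If neither does, none is lost and $\{x,y\}$ is gained.

At current distance $b'$, the last case has probability at least $b'^2/(2N^2)$. A step lowers the distance by at most two. This proves the bound for $Q$ without the error term. Now attach the coupling of Lemma 1 on each side. ∎

### 3.2 The adversary

*Proof of Theorem 1.* Consider the subtrees of height $\lceil h/2\rceil$. In each, run a second, *false* evolution from a fixed genome $G^*$, coupled with the true one as follows.

Let $m=\lceil C_1\epsilon^{-5}\rceil$, with $C_1$ a large constant and $C$ much larger. The hypotheses give $fN\ge m$. Divide each edge into rounds of between $m$ and $2m$ inversions, and use Lemma 2 in each round.

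Let $b_0,b_1,\dots$ be the distances between the two evolutions after successive rounds on a path to a leaf. Each increment is at most $8m\le\epsilon N/4$ in absolute value. Fix $\eta\in[\epsilon,1)$. When $b_i\ge\eta N/2$, Lemma 2 and the choice of constants bound the expected increment by $-m\eta^2/64$.

Put $\theta=\eta^2/(4096m)$ and $\rho=e^{-\theta m\eta^2/128}$. Hoeffding's lemma when $b_i\ge\eta N/2$, and the increment bound otherwise, give
$$\mathbf E\,e^{\theta b_{i+1}}\le\rho\,\mathbf E\,e^{\theta b_i}+e^{3\theta\eta N/4}.$$
If we start at distance at most $2\eta N$ and run $J\ge256N/(\eta m)$ rounds, it follows that
$$\Pr[b_J>\eta N]\le\Big(1+\frac1{1-\rho}\Big)e^{-\theta\eta N/4}=O(\epsilon^{-4})\,e^{-\Omega(\epsilon^8N)}.$$

Apply this successively with $\eta=2^i\epsilon$, from the value in $[1/2,1)$ down to $\epsilon$. This takes at most $1024N/(\epsilon m)$ rounds. The path has at least $hfN/(4m)$ rounds, which is enough, and we put the spare rounds in the last stage. The total failure probability is at most $n^{-2}$.

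So with probability at least $1-1/n$, every false leaf is within $\epsilon N$ of the true one. The adversary samples the false evolution given the true one, and reports the false leaves whenever this event holds.

Given the labelled lower subtrees, the false leaves are independent of how those subtrees are joined. There are $q=2^{\lfloor h/2\rfloor}$ subtrees and $q!/2^{q-1}\ge n$ equally likely ways to join them. Any algorithm therefore succeeds with probability at most $1/n+1/n$. ∎

*Proof of Proposition 1.* (a) Use the same adversary, with each site coupled maximally on each edge. The sites of a leaf disagree independently, each with probability at most $\vartheta^{h/2}$. A Chernoff bound and a union bound over the leaves finish the proof.

(b) Let $Z_t$ count the root adjacencies present after $t$ inversions. Put $F_t(u)=\mathbf E(1+u)^{Z_t}$ for $u\in[0,1]$, and let $q=1-2/N$.

Any $j$ given adjacencies all survive a step with probability at most $q^j$. A missing adjacency is created by at most one inversion, so a step creates some root adjacency with probability at most $2/(N-1)$. It creates at most two. Since $(1+u)^{Z_t}\le e^2(1+qu)^{Z_t}$, we get
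$$F_{t+1}(u)\le(1+O(u/N))\,F_t(qu).$$
Iterating gives $F_t(1)=O(e^{Nq^t})$. At a leaf $q^t\le n^{-2f}$, so with probability $1-1/n$ every leaf has $Z_t=O(Nn^{-2f}+\log n)$.

An inversion that cuts a root adjacency creates none. So $Z_t$ inversions remove them all, at the cost of changing at most $2Z_t$ adjacencies. ∎

## 4 Comparing Two Histories

This section is deterministic. A *history* $X$ consists of a tree with edge lengths, a root genome, and the inversions on each edge. We write $X_v$ for the genome at $v$.

Place the root's adjacencies in *boxes* $1,\dots,N$. When an inversion cuts two boxes, put the two new adjacencies in those boxes by a fixed rule. The *event graph* of a set of tree edges is the multigraph on the boxes with one edge for each inversion. In a random history these edges are independent and uniform.

Consider the event graph of the path from $u$ to $v$. The boxes of any one component hold the same extremities at $u$ as at $v$. Hence **every cycle of $X_u\cup X_v$ lies in the boxes of one component.**

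**Definition 2.** A *short embedding* of a rooted binary tree in $T$ maps its nodes to nodes of $T$ so that its edges become edge-disjoint paths of length at most $3\tau$. Paths of length zero are allowed. A *window* is a complete binary tree with a short embedding.

Let $W$ be a window in each of two histories $X,X'$, whose trees may differ. An adjacency at $v\in W$ is *disputed* if it belongs to just one of $X_v,X'_v$. Put $b_v=b(X_v,X'_v)$ and $z_v=z(X_v,X'_v)$.

We define a bipartite graph $\Gamma$. One side has a vertex for each disputed adjacency of $X$ at each node. The other side has, for each edge $uv$ of $W$, a vertex for each cycle of $X_u\cup X_v$ that contains a disputed adjacency at $u$ or at $v$. Each such cycle is joined to the disputed adjacencies at $u$ and $v$ that it contains. Define $\Gamma'$ from $X'$ in the same way.

When $u$ is the parent of $v$, such a cycle is a *birth at $v$* if it has no disputed adjacency at $u$. Let $\nu_v$ count the births at $v$ in both histories. Call a node *inner* if it is neither the root nor a leaf of $W$.

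**Lemma 3.** *In a window of depth at least one,*
$$\sum_{v\ \mathrm{leaf}}z_v-\sum_{v\ \mathrm{inner}}z_v\ \ge\ \frac14\sum_{v\ \mathrm{leaf}}\nu_v-\beta(\Gamma)-\beta(\Gamma').$$

*Proof.* Let $V_v$ be a copy of the $2b_v$ extremities in disputed adjacencies at $v$. The two histories induce perfect matchings $Y,Y'$ on $\bigsqcup_vV_v$.

For an edge $e=uv$, join each extremity at $u$ to itself at $v$, and add the undisputed adjacencies at both nodes. The resulting paths define a perfect matching $\pi_e$ on $V_u\sqcup V_v$, which is the same for both histories. The cycle vertices of $\Gamma$ at $e$ are the cycles of $\pi_e\cup Y$. Those of $\Gamma'$ are the cycles of $\pi_e\cup Y'$.

All terms of the lemma add over the connected components of the graph formed by $Y$, $Y'$ and all the $\pi_e$. We restrict every quantity to one such component. Let $c_v$ count the cycles of $Y\cup Y'$ at $v$, so that $z_v=b_v-c_v$. Let $m_e,m'_e$ count the cycle vertices at $e$. Let $\kappa_e$ count the components of $\pi_e\cup Y\cup Y'$ on $V_u\sqcup V_v$.

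Attaching a disc to each two-coloured cycle of these three matchings gives $\kappa_e$ closed surfaces. Together they have $2(b_u+b_v)$ vertices, $3(b_u+b_v)$ edges and $m_e+m'_e+c_u+c_v$ faces. Each has Euler characteristic at most two, so
$$m_e+m'_e\le z_u+z_v+2\kappa_e.\tag{3}$$

The incidence graph between these surfaces and the cycles of $Y\cup Y'$ is connected. Writing $d_v$ for the degree of $v$ in $W$, it has $\sum d_vc_v$ edges. Thus
$$\sum_e\kappa_e\le1+\sum_v(d_v-1)c_v.\tag{4}$$

Let $k,k'$ be the numbers of components of $\Gamma,\Gamma'$. Then $\beta(\Gamma)=\sum_v(d_v-1)b_v-\sum_em_e+k$, and likewise for $\Gamma'$. Adding these and using (3) and (4),
$$\beta(\Gamma)+\beta(\Gamma')\ge\sum_v(d_v-2)z_v+k+k'-2 .$$
The coefficient $d_v-2$ is $-1$ at leaves, $1$ at inner nodes and $0$ at the root.

A birth at a leaf, with its disputed adjacencies, is a whole component of $\Gamma$ or $\Gamma'$. If our component has an extremity at a non-leaf node, each graph has a further component. Then $k+k'-2\ge\sum_{\mathrm{leaf}}\nu_v$, and we are done. Otherwise our component lies at a single leaf $v$, and $z_v\ge b_v/2\ge\nu_v/4$. ∎

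**Lemma 4.** *Partition the edges of $W$ into subtrees, called blocks. For a block $F$, let $H_F$ be its event graph in $X$, and let $B_F$ be the set of boxes of $X$ holding disputed adjacencies at its top node. Then $\beta(\Gamma)\le\sum_F\beta(H_F/B_F)$. Also $\beta(\Gamma)\le\beta(H_W)$.*

*Proof.* Build $\Gamma$ one block at a time, from the top down. The part $\Gamma_F$ meets the earlier parts only in $B=B_F$. So adding it increases $\beta$ by at most $\beta(\Gamma_F/B)$.

Let $\widehat\Gamma$ have a vertex $(v,i)$ for each node $v$ of $F$ and each box $i$. Give it also a vertex for each component of each $H_e$, where $e=uv\in F$. Join this vertex to $(u,i)$ and $(v,i)$ for every box $i$ in the component. Cycles lie within components, so $\Gamma_F$ maps into $\widehat\Gamma$ injectively on edges. Hence $\beta(\Gamma_F/B)\le\beta(\widehat\Gamma/B)$, where $B$ is identified at the top node.

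The graphs $\widehat\Gamma/B$ and $H_F/B$ have equally many components. Counting edges and vertices gives
$$\beta(\widehat\Gamma/B)=\sum_{e\in F}\big(N-\operatorname{comp}(H_e)\big)-|V(H_F/B)|+\operatorname{comp}(H_F/B)\le\beta(H_F/B),$$
since $H_e$ has at least $N-\operatorname{comp}(H_e)$ edges. The same calculation with $F=W$ and no identification proves the last claim. ∎

## 5 Learning Ancestral Genomes from Corrupted Leaves

We now prove Theorem 2. Fix the constants
$$\delta=\gamma/4,\quad \eta=\delta/10,\quad\lambda=\eta/50,\quad K=2/\delta,\quad \ell=\lceil\log_2(50K)\rceil,\quad\tau=2^{-\ell-5}\lambda .$$
Put $s=100r/N$ and $L=\lceil\log_2(1/s)\rceil$. The hypotheses give
$$s^2N\ge N^{3/8}\ge(\ln n)^{3/2},\qquad s^{1-3\delta}\ln n\to0.\tag{5}$$
A window of depth at most $\ell+2$ has total length at most $\lambda$.

### 5.1 Regular histories

In a window of depth $R>\ell$, call the nodes of depth at most $R-\ell$ *upper*. As blocks we use the single edges between upper nodes, and the subtrees of depth $\ell$ hanging from depth $R-\ell$. There are at most $2^R$ blocks.

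A *seeding* $A$ assigns to each upper node $v$ a set $A_v$ of at most $2sN$ boxes. We write $|A|=\sum_v|A_v|$. The *closure* at the root is $C_v=A_v$. At an upper node $v$ with parent $u$, it is $C_v=[C_u\cup A_v]$, taken in the event graph of $uv$. Let $C_F$ be the closure at the top node of block $F$.

**Definition 3.** A history on $n$ taxa with edge lengths in $[f,\tau]$ is *regular* if:

1. $z(X_u,X_v)\ge\min(D(u,v),50\tau)N-2s^2N$ for all nodes $u,v$.
2. $\beta(H_W)\le s^2N$ for every window $W$ of depth at most $\ell+2$.
3. For every window of depth $R$ with $\ell<R\le L$, and every seeding $A$,
$$\sum_F\beta(H_F/C_F)\le K|A|+2^{R+1}s^{2-3\delta}N .$$

**The algorithm** lists all regular histories. It returns one whose leaf genomes are each within distance $b\le r$ of the input.

**Lemma 5.** *The true history is regular with probability $1-n^{-\omega(1)}$.*

*Proof.* Let $H$ have at most $\lambda N$ independent uniform edges. For a fixed set $S$ and a positive integer $t\ge\eta|S|$,
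$$\Pr\big[\,|[S]|\ge|S|+t\,\big]\le\binom Nt(|S|+t)^t\Big(\frac{3\lambda}N\Big)^t\le\Big(\frac{6e\lambda}{\eta}\Big)^t\le e^{-t}.\tag{6}$$
Indeed, the event requires a forest rooted in $S$ that reaches $t$ given further vertices, and there are at most $(|S|+t)^t$ such forests.

*Condition 2.* Let $M=s^2N$. By (5) and (6), all components of $H$ have at most $M$ vertices, except with probability $n^{-\omega(1)}$. While this holds, each new edge closes a cycle with probability at most $M/N$. A binomial tail bound then gives $\beta(H)\le M$, except with a further probability $(e\lambda)^M$.

There are polynomially many windows of depth at most $\ell+2$, and polynomially many paths of length at most $\lambda$. So all their event graphs have $\beta\le s^2N$.

*Condition 1.* Follow a path of length at most $\lambda$ from $u$ to $v$. An inversion that joins two components of the event graph so far merges two cycles, and so raises $z$ by one. Each of the other $\beta$ inversions lowers $z$ by at most one. Hence $z\ge D(u,v)N-2\beta$.

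On a longer path, one endpoint, say $v$, is at least $k=\lfloor\lambda N/2\rfloor$ inversions below the common ancestor. Condition on $X_u$ and on the genome $k$ steps before $v$, and follow the distance $b$ from $X_u$. A step creates an adjacency of $X_u$ with probability at most $3/N$. While $b\le N/2$, it cuts one with probability at least $1/2$.

Except with probability $e^{-\Omega(N)}$, at most $k/20$ steps create one, and either $b$ exceeds $N/2$ at some time or at least $k/3$ steps cut one. In both cases the final $b$ is at least $k/6$. Thus $z\ge k/12\ge50\tau N$.

*Condition 3.* Let $\sigma=s^{1-\delta}$ and $\sigma_0=s^{1-\delta/2}$. We first show that $|[C_F]|\le\sigma N$ in $H_F$, simultaneously for all windows, seedings and blocks.

Fix a window, a descending chain of at most $L$ blocks from its root, and the seeds along this chain. Start with the size bound $\sigma_0N$, which is much larger than $2sN$. Apply (6) after padding the current set and its new seeds to a fixed size. Each block then multiplies the size bound by at most $1+2\eta$, except with probability $e^{-\eta\sigma_0N}$. At the end the bound is at most $(1+2\eta)^L\sigma_0N\le\sigma N$.

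There are at most $(2n)^{2^{R+1}}$ windows of depth $R$. So the logarithm of the number of choices we fixed is
$$O\big(s^{-1}\ln n+LsN\ln(1/s)\big)=o(\sigma_0N).$$
A union bound proves the claim.

Next, put $\omega=s^{-\delta}$. For any fixed $S$ we claim that
$$\mathbf E\big[\omega^{\operatorname{mer}(H,S)}\,\mathbf 1\{|[S]|\le\sigma N\}\big]\le(1+2\sigma\omega)^{\sigma N}\le\exp(2s^{2-3\delta}N).\tag{7}$$
The law of $H$ is invariant under relabelling, so we may instead fix $H$ and draw the points of $S$ at random, one by one. While the components met so far have total size at most $\sigma N$, the next point falls in one of them with probability at most $2\sigma$. This proves (7).

Fix a window and a seeding. The $H_F$ are independent, and $C_F$ depends only on the blocks above $F$. So we can multiply (7) over the blocks, from the top down. Moreover,
$$\sum_A\omega^{-K|A|}\le(1+s^2)^{2^RN}\le\exp(2^Rs^2N),$$
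and by (5) the number of windows is also at most $\exp(2^Rs^2N)$.

Put $y=2^Rs^{2-3\delta}N$. By Markov's inequality, the probability that all closures are small but some window and seeding have
$$\sum_F\operatorname{mer}(H_F,C_F)>K|A|+y$$
is at most $\omega^{-y}e^{4y}=n^{-\omega(1)}$. Finally, use (1) and the bound $\beta(H_F)\le s^2N$ for each block. ∎

### 5.2 Errors do not grow with depth

For the rest of the section, $X$ and $X'$ are regular histories on trees $T$ and $T'$, and $b(X_x,X'_x)\le2r$ at every taxon $x$.

**Lemma 6.** *Let $S$ be a rooted binary tree whose leaves are distinct taxa. Suppose $S$ has short embeddings in $T$ and $T'$ that fix these taxa. Then $z_v\le sN$ at every non-root node $v$ of $S$.*

*Proof.* We use induction on the size of $S$. The claim for the two subtrees of the root gives $z_v\le sN$ at all depths at least two. Extend $S$ to an infinite complete binary tree by placing copies of each leaf below it, joined by paths of length zero.

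Let $a_j$ and $\bar\nu_j$ be the averages of $z_v$ and $\nu_v$ at depth $j$. Put
$$\mu_R=\sum_{j=1}^{R-1}2^{j-R}a_j .$$
Then $\mu_2=a_1/2$ and $a_R-\mu_R=2(\mu_{R+1}-\mu_R)$. We show that $\mu_R$ is almost nondecreasing.

For $2\le R\le\ell+2$, apply Lemma 3 to the window between depths $0$ and $R$. Lemma 4 and Condition 2 give
$$a_R-\mu_R\ge\tfrac14\bar\nu_R-s^2N.\tag{8}$$

For $R>\ell+2$, let $t=\max(2,R-L)$, and consider the $2^t$ windows between depths $t$ and $R$. We seed each of them, separately in each history. At its root we take the boxes of all disputed adjacencies. At every other upper node we take one box from each birth. Each of these sets has size at most $b_v\le2sN$.

A disputed adjacency lies either in a birth or in a cycle with a disputed adjacency at the parent. Since cycles lie within components, induction down the window gives $B_F\subseteq C_F$. So Lemma 4 and Condition 3 bound $\beta(\Gamma)$ and $\beta(\Gamma')$. Summing Lemma 3 over these windows and dividing by $2^R$,
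$$a_R\ge\sum_{j=t+1}^{R-1}2^{j-R}a_j+\tfrac14\bar\nu_R-K\sum_{j=t+1}^{R-\ell}2^{j-R}\bar\nu_j-4KsN2^{t-R}-4s^{2-3\delta}N .$$
The terms of $\mu_R$ missing from the first sum total at most $2^{1-R}a_1+2^{t+1-R}sN$. Also $2^{t-R}\le2^{2-R}+s$. Therefore
$$a_R-\mu_R\ge\tfrac14\bar\nu_R-K\sum_{j=3}^{R-\ell}2^{j-R}\bar\nu_j-2^{1-R}a_1-(4K+2)2^{2-R}sN-O(s^{2-3\delta}N).\tag{9}$$

Sum (8) and (9) over $2\le R\le h$, where $h=\lceil2\log_2n\rceil$. The left side telescopes. Each $\bar\nu_j$ has coefficient at least $\frac14-K2^{1-\ell}>0$, so we may drop these terms. Using $(4K+2)2^{-\ell}\le1/10$ and (5), we obtain
$$2\mu_{h+1}-a_1\ge-2^{-\ell-1}a_1-sN/10-o(sN).$$

On the other hand, $\mu_{h+1}$ is $2^{-h-1}$ times the sum of $z_v$ over depths $1$ to $h$. Fewer than $n$ of these nodes are internal nodes of $S$, and all the others have $z_v\le2r$. Hence
$$\mu_{h+1}\le2r+2^{-h}a_1+o(sN).$$
Since $r=sN/100$, the last two inequalities give $a_1\le sN/2$. Both children of the root therefore have $z_v\le sN$. ∎

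### 5.3 Joining subtrees

*Proof of Theorem 2.* By Lemma 5, we may assume that the true history $X$ is regular. It is then a valid output for every $r$-corruption, so the algorithm returns some history $X'$. The two histories differ by at most $2r$ adjacencies at each taxon.

Let $T_v$ be the subtree of $T$ below $v$. By induction on its size, we construct a short embedding $\phi$ of $T_v$ in $T'$, fixing the taxa, with two properties.

- (i) The subtree of $T'$ spanned by the taxa of $T_v$ is, under $\phi$, a subdivision of $T_v$ with its root suppressed.
- (ii) $z(X_x,X'_{\phi(x)})\le sN$ whenever $x$ is a leaf or $x\ne v$.

This is immediate when $v$ is a leaf. Otherwise let $v_1,v_2$ be its children, and take the embeddings of $T_{v_1}$ and $T_{v_2}$.

The *links* of $T_{v_i}$ are its edges not incident to $v_i$, together with the *top link*, which is the path between the children of $v_i$. If $v_i$ is a leaf, its only link is the top link $\{v_i\}$. Every endpoint of a link satisfies (ii).

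We always have $z(X_x,X_y)\le D(x,y)N$, and likewise in $T'$. Together with Condition 1 and the triangle inequality, this shows that for any two endpoints of links,
$$\big|\min(D(x,y),50\tau)-\min(D'(\phi x,\phi y),50\tau)\big|\le2s+2s^2=o(1).$$
In particular, every link has length at most $3\tau$ in both trees.

In any tree, the distance between two paths $[x,y]$ and $[p,q]$ is the positive part of
$$\tfrac12\Big(\min\{D(x,p)+D(y,q),\,D(x,q)+D(y,p)\}-D(x,y)-D(p,q)\Big).$$
So if two links are within $3\tau$ of each other in either tree, their distances in the two trees agree up to $o(1)$.

In $T$, the two top links are at distance $d=D(v_1,v_2)\in[2f,2\tau]$. Every other pair consisting of a link of $T_{v_1}$ and a link of $T_{v_2}$ is at distance at least $d+f$. Thus in $T'$ the two embedded subtrees are disjoint, and the top links form the unique closest pair, at distance $d+o(1)$.

The path joining the two subtrees in $T'$ therefore ends at nodes $p_1,p_2$ that lie on the top links and on no other link. Taxa have degree one, so $p_i$ is interior to its link unless $v_i$ is a leaf.

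Redefine $\phi(v_i)=p_i$ and set $\phi(v)=p_1$. This is a short embedding satisfying (i), and Lemma 6 gives (ii).

At the root of $T$, property (i) says that $T$ and $T'$ have the same unrooted topology. Property (ii) gives $b\le2sN=200r$ at corresponding nodes. ∎

## 6 Discussion

For sufficiently short edges of constant length and $N\ge\ln^{13}n$, the largest tolerable fraction of wrong adjacencies lies between $(\ln n)^{-1-\gamma}$ and $O(1/\log n)$. Here $\gamma$ can be made arbitrarily small by shortening the edges. No extension of [1] can tolerate a constant fraction of adversarial errors in this range. Still, gene orders tolerate far more than independent sites do.

The difference comes from how disagreement disappears. One substitution can overwrite a disputed site. An inversion that cuts a single disputed adjacency typically only moves the dispute to another adjacency. Removing it takes a coincidence between two cuts.

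Three questions remain open.

- Our algorithm is an exhaustive search. We do not know whether its tolerance can be reached in polynomial time. By Proposition 1(b), a method that learns the root's adjacencies at this error level must propose some that appear in none of the input genomes.
- We have not determined the exact power of $\log n$ at a fixed edge length.
- We have not optimized $\tau(\gamma)$ or the exponents $4$ and $13$ in the number of genes.
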